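\documentclass[11pt,a4paper,leqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{claim}[lemma]{Claim}
\newtheorem{question}[lemma]{Question}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}

\title{Ramsey and Helly properties of $d$-dimensional partial cubes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study isometric subgraphs of hypercubes (partial cubes) of arbitrary VC-dimension $d\ge 1$. We prove that every sequence of vertices that is long enough in terms of $d$ and $n$ has a subsequence of length $n$ along which each coordinate changes fewer than $90d$ times. These $n$ vertices therefore lie in a maximum, and thus ample, partial cube of VC-dimension less than $90d$. This gives a positive answer to a Ramsey-type relaxation of the ample completion question for partial cubes, in which one completes a subset of prescribed size instead of the whole graph. We also prove that the sets forming a partial cube have fractional Helly number at most $45d$ and satisfy a $(p,q)$-theorem with $q=45d$. All these bounds are optimal up to constant factors. For arbitrary set families of VC-dimension $d$, each of them must be exponential in $d$. Linear bounds were known for ample families, where they rest on the contractibility of an associated cube complex. Our proof uses only shortest paths and Ramsey theory.
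\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

A family $\cS$ of subsets of a finite set $U$ can be read in two ways. Its members cut out subsets of $U$, and the \emph{VC-dimension} \cite{VaCh} measures how many elements they can split in all possible ways. Conversely, the elements cut out subfamilies of $\cS$, and the corresponding parameter is the \emph{dual VC-dimension}. Assouad \cite{As} proved that VC-dimension $d$ implies dual VC-dimension less than $2^{d+1}$, and this is tight. Many theorems on set families pass through the dual and inherit the exponential loss. Examples are the fractional Helly theorem and the $(p,q)$-theorem of Matou\v sek \cite{Ma} and the sample compression scheme of Moran and Yehudayoff \cite{MoYe}. For sample compression the loss was recently avoided \cite{Cai}, while for proper compression the optimal size is exponential \cite{Che,HaSh}.

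A family $\cS$ is also a set of vertices of a hypercube. It is a \emph{partial cube} if any two of its members are joined, inside $\cS$, by a shortest path of the hypercube. Partial cubes include the region graphs of hyperplane arrangements, the tope graphs of oriented matroids, median graphs, and all \emph{ample} and \emph{maximum} families; see \cite{ChKnPh} and the references there. It is natural to ask how much of the geometry of these examples follows from the existence of shortest paths alone.

Chepoi, Knauer, and Philibert \cite{ChKnPh} answered this in dimension two. They decomposed the partial cubes of VC-dimension $2$ into cells and completed them to ample families of VC-dimension $2$. They asked for the structure of partial cubes of VC-dimension $d\ge 3$, and whether these have ample completions of VC-dimension $O(d)$. In \cite{ChKnPh2} they constructed completions for oriented matroids and for complexes of uniform oriented matroids. They also found a partial cube of VC-dimension $3$ that cannot be completed without raising the dimension.

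Chase, Chornomaz, Hanneke, Moran, and Yehudayoff \cite{CCHMY} then proved that ample families of VC-dimension $d$ have dual VC-dimension at most $2d+1$. Hence the exponential loss does not occur for ample families, and general families have no ample completions of linear dimension. This is the closest predecessor of our work. Its proof applies a topological Radon theorem to the cube complex of an ample family, all of whose convex parts are contractible. That argument is not available for partial cubes: already the cube complex of a $6$-cycle is a circle.

In this paper, we show that shortest paths suffice to remove the exponential loss from several of these theorems, in every dimension. The first result is modeled on a fact of Erd\H os--Szekeres type. A long sequence of points in general position in $\RR^d$ has a long subsequence that crosses every hyperplane at most $d$ times, as points on the moment curve do (see \cite{BaMaPo}). We prove that the same holds for the vertices of any partial cube of VC-dimension $d$, with fewer than $90d$ crossings. Consequently, every sufficiently large set of vertices has a subset of any prescribed size that extends to a maximum partial cube of VC-dimension less than $90d$ (Theorem~\ref{thm:sequences}).

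The second result concerns intersections. Suppose that a positive fraction of the $45d$-tuples of some sets from a partial cube of VC-dimension $d$ have a common element. Then one element lies in a positive fraction of these sets (Theorem~\ref{thm:helly}). This yields a $(p,q)$-theorem with $q=45d$. It also shows that a randomized predictor with sufficiently small error at every point can be replaced by the majority of fewer than $90d$ vertices. To our knowledge, the only bounds previously available for general partial cubes in these statements were the exponential ones that follow from \cite{As,Ma}. Proposition~\ref{prop:sharp} shows that our bounds have the right order and that they fail exponentially for arbitrary families.

Both theorems come from one structural property, Proposition~\ref{prop:arrays}: a partial cube of VC-dimension $d$ cannot separate all parallel layers of a large $45d$-dimensional array of elements. The proof uses Ramsey's theorem, so the sizes involved are very large. In particular, we do not bound the dual VC-dimension itself, and we do not complete whole partial cubes. We return to these limits in Section~\ref{sec:final}.

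\section{Preliminaries}

\subsection{Set families and partial cubes}
We write $[n]=\{1,\ldots,n\}$. All set families are finite and nonempty, and $d$ always denotes a positive integer. We identify a set $S\subseteq U$ with its indicator function, so $S(e)=1$ means $e\in S$. The \emph{trace} of $\cS\subseteq 2^U$ on $X\subseteq U$ is $\cS|_X=\{S\cap X: S\in\cS\}$. The set $X$ is \emph{shattered} if $\cS|_X=2^X$, and the VC-dimension of $\cS$ is the largest size of a shattered set. The dual VC-dimension is the largest $t$ for which there are $S_1,\ldots,S_t\in\cS$ such that every word of $\{0,1\}^t$ equals $(S_1(e),\ldots,S_t(e))$ for some $e\in U$.

A \emph{geodesic} from $S$ to $S'$ is a sequence of sets that starts at $S$, ends at $S'$, and changes one element at each step. Every element of $S\triangle S'$ must change exactly once, and no other element may change. The family $\cS$ is a \emph{partial cube} if any two of its members, also called \emph{vertices}, are joined by a geodesic inside $\cS$. The elements on which $\cS$ is not constant correspond to the $\Theta$-classes of the associated graph. Following \cite{ChKnPh}, we denote by $\cF(Q_{d+1})$ the class of partial cubes of VC-dimension at most $d$.

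\begin{lemma}\label{lem:trace}
If $\cS\subseteq 2^U$ belongs to $\cF(Q_{d+1})$ and $X\subseteq U$, then $\cS|_X$ and $\{S\triangle X: S\in\cS\}$ belong to $\cF(Q_{d+1})$.
\end{lemma}

\begin{proof}
Neither operation increases the VC-dimension. Both map geodesics to geodesics, once repeated terms are deleted.
\end{proof}

\subsection{Ample and maximum partial cubes}
A family is \emph{ample} if it has as many members as shattered sets. A family $\cS\subseteq 2^U$ of VC-dimension $s$ is \emph{maximum} if $|\cS|=\sum_{i\le s}\binom{|U|}{i}$. Maximum families are ample, and ample families are partial cubes \cite{BaChDrKo,La}. The regions of an arrangement of oriented affine hyperplanes in general position in $\RR^s$ form a maximum family of VC-dimension at most $s$ \cite{GaWe}. Here a region is encoded by the set of hyperplanes that have it on their positive side.

The \emph{crossing number} of a sequence $S_1,\ldots,S_n$ of subsets of $U$ is the maximum, over $e\in U$, of the number of indices $i$ with $S_i(e)\ne S_{i+1}(e)$. It does not increase when we pass to a subsequence. The next lemma is the usual moment curve construction.

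\begin{lemma}\label{lem:moment}
If $S_1,\ldots,S_n\subseteq U$ has crossing number at most $s$, where $s\ge 1$, then these sets belong to a maximum partial cube in $2^U$ of VC-dimension at most $s$.
\end{lemma}

\begin{proof}
For each $e\in U$ there is a polynomial of degree at most $s$ that is positive at $i\in[n]$ if $e\in S_i$ and negative otherwise. Its coefficients define an affine function on $\RR^s$ with the same signs at the points $(i,i^2,\ldots,i^s)$. A small perturbation of these functions preserves the signs and gives hyperplanes in general position. The region containing the $i$th point is encoded by $S_i$.
\end{proof}

\subsection{Grids}
A \emph{$t$-grid} in $\QQ^K$ is a product of $K$ subsets of $\QQ$, each of size $t$. We identify it with $[t]^K$ by the bijection that is increasing in each coordinate. The elements of $[K]$ are called \emph{directions}. A \emph{layer} in direction $j$ consists of the points of the grid with a given $j$th coordinate. Besides Ramsey's theorem, we use the following three results.

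\begin{theorem}\label{thm:ramsey}
Let $K,t,n,c$ be positive integers with $t\le n$, and let $\alpha>0$. The following statements hold for all sufficiently large $M$.
\begin{itemize}
\item[(i)] \cite{GrRoSp} If the $t$-grids in $[M]^K$ are colored with $c$ colors, then $[M]^K$ contains an $n$-grid all of whose $t$-grids have the same color.
\item[(ii)] \cite{FiGr} If $T:[M]^K\to\RR$ is injective, then there are an $n$-grid $B\subseteq[M]^K$, a direction $k$, and a sign $\varepsilon\in\{-1,1\}$ such that $T(y)<T(y')$ whenever $y,y'\in B$ and $\varepsilon y_k<\varepsilon y'_k$.
\item[(iii)] \cite{Er} Every subset of $[M]^K$ of size at least $\alpha M^K$ contains an $n$-grid.
\end{itemize}
\end{theorem}

Part (i) is the product Ramsey theorem. In (ii), Fishburn and Graham prove that $T$ can be made lexicographic on $B$, and we keep only the leading coordinate. Part (iii) is the theorem of Erd\H os on complete partite hypergraphs.

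\section{Arrays in partial cubes}\label{sec:arrays}

A \emph{$K$-array of side $n$} in a family $\cS\subseteq 2^U$ is a map $x\mapsto e_x$ from $[n]^K$ to $U$ such that any two distinct layers in the same direction are \emph{separated}. This means that some member of $\cS$ contains $e_x$ for all $x$ in one of the two layers and for no $x$ in the other. Such a map is injective, and its restriction to a subgrid is again an array. Arrays are close to the patterns that define the dp-rank in model theory; see \cite[Chapter~4]{Si}. This section is devoted to the following result.

\begin{proposition}\label{prop:arrays}
For every $d$ there is $n_0=n_0(d)$ such that no partial cube in $\cF(Q_{d+1})$ has a $45d$-array of side $n_0$.
\end{proposition}

Set $K=45d$. For the rest of the section we suppose, to the contrary, that for every $n$ some member of $\cF(Q_{d+1})$ has a $K$-array of side $n$.

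We first pass to a limit in which traces depend only on the relative order of coordinates. In this limit we look for one vertex and several pairs of elements such that the vertex separates each pair, while the order does not distinguish the two elements of a pair. Any $r$ such pairs give a shattered set of size $r$. Using geodesics, we then replace one pair by two, at the cost of at most $15$ directions.

\subsection{The homogeneous limit}
Let $D\subseteq[K]$. Two tuples $(z_1,\ldots,z_r)$ and $(z'_1,\ldots,z'_r)$ of points of $\QQ^D$ are \emph{similar} if $z_i(j)-z_l(j)$ and $z'_i(j)-z'_l(j)$ have the same sign (negative, zero, or positive) for all $i,l\in[r]$ and $j\in D$.

\begin{lemma}\label{lem:limit}
There are families $\cP(Z)\subseteq\{0,1\}^Z$, one for each finite $Z\subseteq\QQ^K$, with the following properties.
\begin{itemize}
\item[(P1)] $\cP(Z)\in\cF(Q_{d+1})$, and $\cP(Z)|_{Z'}=\cP(Z')$ for all $Z'\subseteq Z$.
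\item[(P2)] If $(z_1,\ldots,z_r)$ and $(z'_1,\ldots,z'_r)$ are similar tuples of points of $Z$, then the sets of words $\{(f(z_1),\ldots,f(z_r)):f\in\cP(Z)\}$ and $\{(f(z'_1),\ldots,f(z'_r)):f\in\cP(Z)\}$ are equal.
\item[(P3)] For each direction $j$ one can write $\{0,1\}=\{u_j,v_j\}$ so that the following holds. If $z(j)\in\{0,1\}$ for all $z\in Z$, then $\cP(Z)$ contains the function that equals $1$ exactly at the points with $z(j)=u_j$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:trace} we may take the trace on the array. Thus for each $n$ there is a family $\cS_n\in\cF(Q_{d+1})$ with ground set $[n]^K$ that separates any two layers in the same direction. Color each $t$-grid by the trace of the family on it, viewed as a family on $[t]^K$. The number of colors depends only on $t$ and $K$. We start from a much larger array and apply Theorem~\ref{thm:ramsey}(i) successively for $t=1,\ldots,n$. This lets us assume that, for every $t\le n$, all $t$-grids in $[n]^K$ carry the same trace $\cP_{n,t}$ of $\cS_n$.

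For each $t$ there are finitely many possible traces. By a diagonal argument, there is an infinite sequence of values of $n$ along which, for every $t$, the family $\cP_{n,t}$ is eventually equal to a fixed family $\cP_t$. Each $\cP_t$ belongs to $\cF(Q_{d+1})$ and separates layers. Its trace on any $t'$-grid in $[t]^K$ is $\cP_{t'}$.

Given $Z$, choose a $t$-grid containing $Z$, place $\cP_t$ on it, and let $\cP(Z)$ be the trace on $Z$. Any two grids are contained in a third one, so the choice does not matter. Property (P1) follows.

Consider two similar tuples. For each of them, take in every direction the coordinates that occur in the tuple, and add larger numbers until there are $t$ of them. The two tuples occupy the same positions in the resulting $t$-grids. This gives (P2).

Finally, for each $t\ge 2$ some member of $\cP_t$ separates the first two layers in direction $j$. It equals $1$ either on the first layer or on the second, and one of these cases occurs for infinitely many $t$. Set $u_j=0$ in the first case and $u_j=1$ in the second. For all large $t$, a set $Z$ as in (P3) lies in the first two layers of a $t$-grid. This gives (P3).
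\end{proof}

\subsection{Admissible patterns and cuts}
Let $D\subseteq[K]$. The directions outside $D$ are called \emph{free}. A \emph{$D$-pattern} is a function $s:R\to\{0,1\}$ on a finite set $R\subseteq\QQ^D$. If $D\subseteq D'$ and a finite set $R'\subseteq\QQ^{D'}$ projects into $R$, then the $D'$-pattern $z\mapsto s(z|_D)$ on $R'$ is a \emph{lift} of $s$. The pattern $s$ is \emph{admissible} if each of its lifts to a finite set $Z\subseteq\QQ^K$ belongs to $\cP(Z)$. Informally, $s$ is realized by a vertex whose values over $R$ do not depend on the free directions.

Lifts of admissible patterns are admissible, and this includes their restrictions. By (P3), the $\{j\}$-pattern $g_j$ given by $g_j(u_j)=1$ and $g_j(v_j)=0$ is admissible.

The next lemma is the only place where we use geodesics. A geodesic between two admissible patterns need not contain any other admissible pattern. However, we can stop it in between if we give up one free direction.

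\begin{lemma}\label{lem:cut}
Let $D\ne[K]$, and let $s,s':R\to\{0,1\}$ be admissible $D$-patterns. Let $A\subseteq R$ be a nonempty set on which $s=1$ and $s'=0$. Then there are a free direction $k$, a point $a\in A$, and a sign $\varepsilon\in\{-1,1\}$ such that the following $(D\cup\{k\})$-pattern is admissible:
\[
\begin{array}{ll}
(p,\tau)\mapsto s(p) & \text{for $p\in R$ with $s(p)=s'(p)$ and $\tau\in\{-1,1,2\}$,}\\[2pt]
(p,\varepsilon)\mapsto 1 & \text{for $p\in A$,}\\[2pt]
(a,-\varepsilon)\mapsto 0. &
\end{array}
\]
\end{lemma}

\begin{proof}
Let $J=[K]\setminus D$, fix $t\ge 3$, and let $M$ be large. The lifts of $s$ and $s'$ to $Z=R\times[M]^J$ belong to $\cP(Z)$. By (P1), there is a geodesic in $\cP(Z)$ from the first to the second. Along it, each point of $A\times[M]^J$ changes from $1$ to $0$ exactly once.

For $y\in[M]^J$, let $T(y)$ be the first step at which a point of $A\times\{y\}$ changes, and let $(a(y),y)$ be that point. The function $T$ is injective. Apply Theorem~\ref{thm:ramsey}(i) to the coloring $a(\cdot)$ of single points, and then apply Theorem~\ref{thm:ramsey}(ii) to $T$. We obtain a $t$-grid $B\subseteq[M]^J$, a point $a\in A$, a direction $k\in J$, and a sign $\varepsilon$ such that, for all $y,y'\in B$,
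\[
a(y)=a,\qquad\text{and}\qquad \varepsilon y_k<\varepsilon y'_k\ \Longrightarrow\ T(y)<T(y').
\]
Choose three layers of $B$ in direction $k$ and call them $B_{-1},B_1,B_2$, in increasing order of their $k$th coordinate. All values of $T$ on $B_{-\varepsilon}$ are smaller than all its values on $B_\varepsilon$.

Let $f$ be the term of the geodesic just after step $\max\{T(y):y\in B_{-\varepsilon}\}$. Then $f=0$ on $\{a\}\times B_{-\varepsilon}$ and $f=1$ on $A\times B_\varepsilon$. Moreover, $f(p,y)=s(p)$ whenever $s(p)=s'(p)$, because such points never change.

There are finitely many triples $(a,k,\varepsilon)$, so one of them occurs for infinitely many $t$. Consider a lift of the corresponding pattern to a finite set $Z'\subseteq\QQ^K$, and choose such a $t$ with $t\ge|Z'|$. Map $Z'$ into $R\times B$ as follows. Keep the coordinates in $D$, send the values $-1,1,2$ in direction $k$ to the three chosen layers, and use increasing maps in the remaining directions. The image is similar to $Z'$, and $f$ takes the required values on it. By (P1) and (P2), the lift belongs to $\cP(Z')$.
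\end{proof}

\subsection{Frames}
An \emph{$r$-frame on $D$} is a sequence of pairs $(p_1,q_1),\ldots,(p_r,q_r)$ of points of $\QQ^D$ such that:
\begin{itemize}
\item[(F1)] the assignments $p_i\mapsto 1$ and $q_i\mapsto 0$, for $i\in[r]$, define an admissible $D$-pattern;
\item[(F2)] the $2^r$ tuples $(z_1,\ldots,z_r)$ with $z_i\in\{p_i,q_i\}$ are all similar.
\end{itemize}

\begin{lemma}\label{lem:shatter}
If an $r$-frame exists, then $r\le d$.
\end{lemma}

\begin{proof}
Extend all points of the frame by the coordinate $0$ in the free directions, and let $Z$ be the resulting set. Given $w\in\{0,1\}^r$, set $z_i=p_i$ if $w_i=1$ and $z_i=q_i$ otherwise. By (F1), some member of $\cP(Z)$ has the word $w$ on $(z_1,\ldots,z_r)$. By (F2) and (P2), some member has the same word on $(p_1,\ldots,p_r)$. Since $w$ is arbitrary, the points $p_1,\ldots,p_r$ are distinct and form a shattered set.
\end{proof}

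\begin{lemma}\label{lem:grow}
Suppose that there is an $r$-frame on $D$, where $r\ge 1$, and that more than $30r$ directions are free. Then there is an $(r+1)$-frame on a set of at most $|D|+15$ directions.
\end{lemma}

\begin{proof}
Let $(p_1,q_1),\ldots,(p_r,q_r)$ be the frame and let $s$ be its pattern. We first give up one pair. In return we get six patterns that respect the remaining pairs and take all combinations of values on some new points.

\begin{claim}\label{claim:six}
After renumbering the pairs, there are a set $D_1\supseteq D$ with $|D_1|\le|D|+12$, points $\bar p_l,\bar q_l\in\QQ^{D_1}$ for $l<r$, and points $z_W\in\QQ^{D_1}$ for $W\subseteq[6]$, such that:
\begin{itemize}
\item[(a)] $\bar p_l$ and $\bar q_l$ project to $p_l$ and $q_l$, and they agree in the directions of $D_1\setminus D$;
\item[(b)] every $z_W$ projects to $p_r$;
\item[(c)] for each $h\in[6]$ there is an admissible $D_1$-pattern $s_h$ on these points with $s_h(\bar p_l)=1$ and $s_h(\bar q_l)=0$ for $l<r$, and with $s_h(z_W)=1$ if and only if $h\in W$.
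\end{itemize}
\end{claim}

\begin{proof}
Let $j$ be a free direction. Lift $s$ and $g_j$ to the set
\[
\{p_1,q_1,\ldots,p_r,q_r\}\times\{u_j,v_j\}\subseteq\QQ^{D\cup\{j\}}.
\]
Both lifts equal $1$ at the points $(p_l,u_j)$, and both equal $0$ at the points $(q_l,v_j)$. On $A=\{(p_l,v_j):l\in[r]\}$ the first equals $1$ and the second equals $0$. Lemma~\ref{lem:cut} gives a direction $k(j)\notin D\cup\{j\}$, an index $i(j)\in[r]$, and a sign $\varepsilon(j)$ for which the following $(D\cup\{j,k(j)\})$-pattern is admissible, where $l$ ranges over $[r]$:
\begin{equation}\label{eq:pattern}
\begin{array}{ll}
(p_l,v_j,\varepsilon(j))\mapsto 1,\qquad & (q_l,v_j,\varepsilon(j))\mapsto 0,\\[2pt]
(p_{i(j)},u_j,-\varepsilon(j))\mapsto 1,\qquad & (p_{i(j)},v_j,-\varepsilon(j))\mapsto 0.
\end{array}
\end{equation}

The pair $(i(j),\varepsilon(j))$ takes at most $2r$ values. Hence it takes the same value $(i,\varepsilon)$ on a set $J_0$ of $16$ free directions. Renumber the pairs so that $i=r$. Form a graph on $J_0$ by joining $j$ to $k(j)$ whenever $k(j)\in J_0$. This graph has no loops, and none of its subgraphs has more edges than vertices. So every nonempty subgraph has a vertex of degree at most $2$, and the graph is $3$-colorable. It therefore has an independent set $I=\{j_1,\ldots,j_6\}$. The set $I'=\{k(j):j\in I\}$ is disjoint from $I$.

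Let $D_1=D\cup I\cup I'$. We write $(p,w,\tau)$ for the point that equals $p$ on $D$, equals $w$ on $I$, and has the coordinate $\tau$ in every direction of $I'$. For $W\subseteq[6]$, define $w_W\in\QQ^I$ by $w_W(j_h)=u_{j_h}$ if $h\in W$ and $w_W(j_h)=v_{j_h}$ otherwise. Set
\[
\bar p_l=(p_l,w_\varnothing,\varepsilon),\qquad \bar q_l=(q_l,w_\varnothing,\varepsilon),\qquad z_W=(p_r,w_W,-\varepsilon).
\]
Then (a) and (b) hold. For $j=j_h$, all these points project into the domain of \eqref{eq:pattern}. The lift $s_h$ of that pattern satisfies (c).
\end{proof}

We now create two new pairs. Six patterns are used because we need two of three cuts to have the same sign.

Let $z=z_{\{1,3,5\}}$. Apply Lemma~\ref{lem:cut} on $D_1$, with $A=\{z\}$, separately to $(s_1,s_2)$, to $(s_3,s_4)$, and to $(s_5,s_6)$. Two of the three applications return the same sign $\varepsilon'$. By symmetry, we may assume that they are the first two. Let $k_1$ and $k_2$ be their directions, which may be equal, and let $D_2=D_1\cup\{k_1,k_2\}$. For $p\in\QQ^{D_1}$, we write $(p,\tau)$ for its extension by the coordinate $\tau$ in both $k_1$ and $k_2$.

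Let $z'=z_{\{1,2\}}$. Then $s_1(z')=s_2(z')=1$ and $s_3(z')=s_4(z')=0$. Lifting the two patterns given by Lemma~\ref{lem:cut}, we obtain admissible $D_2$-patterns $s'$ and $s''$ on a common domain. Both take the values
\[
(\bar p_l,2)\mapsto 1,\quad(\bar q_l,2)\mapsto 0\quad(l<r),\qquad(z,\varepsilon')\mapsto 1,\quad(z,-\varepsilon')\mapsto 0,
\]
while $s'(z',2)=1$ and $s''(z',2)=0$.

Since $|D_2|\le|D|+14$, some direction is still free. Apply Lemma~\ref{lem:cut} to $s'$ and $s''$ with $A=\{(z',2)\}$. It returns a direction $k_3$ and a sign $\varepsilon''$. On $D_2\cup\{k_3\}$, the $r+1$ pairs
\[
\begin{array}{l}
\big((\bar p_l,2,2),\ (\bar q_l,2,2)\big)\quad\text{for }l<r,\\[3pt]
\big((z,\varepsilon',2),\ (z,-\varepsilon',2)\big),\\[3pt]
\big((z',2,\varepsilon''),\ (z',2,-\varepsilon'')\big)
\end{array}
\]
satisfy (F1).

It remains to check (F2), which can be done one direction at a time. On $D$, the first $r-1$ pairs project to the old ones, and all four points of the last two pairs project to $p_r$. So the condition follows from (F2) for the old frame. In a direction of $D_1\setminus D$, the two points of each pair agree. In the directions $k_1$ and $k_2$, the $r$th pair has coordinates $\pm1$ and all other points have the larger coordinate $2$. In the direction $k_3$ the same holds for the last pair. Thus no comparison between points of different pairs depends on which points are chosen.
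\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:arrays}]
The pair $(u_1,v_1)$ is a $1$-frame on $\{1\}$. Suppose that $r\le d$ and that we have an $r$-frame on at most $15r-14$ directions. Then at least $45d-15r+14>30r$ directions are free. By Lemma~\ref{lem:grow}, there is an $(r+1)$-frame on at most $15(r+1)-14$ directions. By induction there is a $(d+1)$-frame, which contradicts Lemma~\ref{lem:shatter}.
\end{proof}

\section{Completion of subsequences to maximum partial cubes}

In this section, we deduce our first main result from Proposition~\ref{prop:arrays}.

\begin{theorem}\label{thm:sequences}
For all $d,n\ge 1$ there is $N=N(d,n)$ with the following property. Let $\cS\subseteq 2^U$ be a partial cube of VC-dimension at most $d$. Then every sequence of $N$ vertices of $\cS$ has a subsequence of length $n$ with crossing number less than $90d$. The vertices of this subsequence belong to a maximum partial cube in $2^U$ of VC-dimension less than $90d$.
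\end{theorem}

\begin{proof}
The last assertion follows from the first by Lemma~\ref{lem:moment}. Let $K=45d$, let $n_0$ be given by Proposition~\ref{prop:arrays}, and let $t_0=\max\{2^{d+2},Kn_0\}$. We may assume that $U\ne\varnothing$ and $n\ge t_0(2n_0+1)$.

For $t\le t_0$, color each increasing $t$-tuple of indices $i_1<\cdots<i_t$ by the set of words
\[
\{(S_{i_1}(e),\ldots,S_{i_t}(e)):e\in U\}.
\]
The number of colors depends only on $t$. By Ramsey's theorem, for $N$ large there is a subsequence, which we call $S_1,\ldots,S_n$, on which the color depends only on $t$. We say that a word of length $t\le t_0$ \emph{occurs} if it belongs to this color. If a word occurs, then so does every word obtained from it by deleting letters.

The following claim is the standard bound on alternation from model theory; see \cite[Chapter~2]{Si}.

\begin{claim}\label{claim:alternation}
No alternating word of length $2^{d+2}$ occurs.
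\end{claim}

\begin{proof}
Otherwise every word of length $2^{d+1}$ occurs. Index $2^{d+1}$ terms of the sequence by the subsets of $[d+1]$. For each $i\in[d+1]$, some element $e_i$ belongs to exactly those terms whose index contains $i$. Then $\{e_1,\ldots,e_{d+1}\}$ is a shattered set of size $d+1$, a contradiction.
\end{proof}

Let $\ell<2^{d+2}$ be the largest length of an alternating word that occurs. The crossing number of $S_1,\ldots,S_n$ is $\ell-1$, so it suffices to prove that $\ell<2K$. Suppose that $\ell\ge 2K$.

Choose indices $i_1<\cdots<i_\ell$ with $2n_0$ indices between any two consecutive ones, and choose an element $e$ that alternates on them. By the maximality of $\ell$, the value $S_i(e)$ changes exactly once on each interval $[i_h,i_{h+1}]$. Thus each interval consists of two nonempty constant runs, one of which has more than $n_0$ terms. For $j\in[K]$, we can therefore select $n_0$ indices in $[i_{2j-1},i_{2j}]$ on which $e$ has a word $w_j$ of one of the two forms
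\[
(b_j,\ldots,b_j,1-b_j)\qquad\text{or}\qquad(1-b_j,b_j,\ldots,b_j),
\]
where $b_j\in\{0,1\}$. These $K$ intervals are disjoint, so the concatenation $w_1w_2\cdots w_K$ occurs.

Split the first $Kn_0$ terms of the sequence into $K$ consecutive blocks, and let $S_{j,a}$ be the $a$th term of the $j$th block. For $x\in[n_0]^K$, choose an element $e_x$ such that, for every $j\in[K]$:
\begin{itemize}
\item $S_{j,x_j}(e_x)=1-b_j$;
\item if $w_j$ has the first form, then $S_{j,a}(e_x)=b_j$ for all $a<x_j$;
\item if $w_j$ has the second form, then $S_{j,a}(e_x)=b_j$ for all $a>x_j$.
\end{itemize}
Such an element exists because the prescribed values, read in order, form a word obtained from $w_1\cdots w_K$ by deleting letters.

For $a<a'$, the layers $x_j=a$ and $x_j=a'$ are separated by $S_{j,a}$ if $w_j$ has the first form, and by $S_{j,a'}$ if it has the second. Hence $x\mapsto e_x$ is a $K$-array of side $n_0$ in $\cS$. This contradicts Proposition~\ref{prop:arrays}.
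\end{proof}

\section{Intersections, transversals, and majorities}

The fractional Helly theorem of Katchalski and Liu \cite{KaLi} concerns $(d+1)$-tuples of convex sets in $\RR^d$. Matou\v sek \cite{Ma} proved it for $k$-tuples from any family of dual VC-dimension less than $k$. This gives $k=2^{d+1}$ for families of VC-dimension $d$ and, by \cite{CCHMY}, $k=2d+2$ for ample ones. In this section, we obtain $k=45d$ for all partial cubes. The reduction to a forbidden complete partite configuration follows a known scheme; see for instance \cite{BaMa}.

\begin{theorem}\label{thm:helly}
For all $d\ge 1$ and $\alpha\in(0,1]$ there is $\beta=\beta(d,\alpha)>0$ with the following property. Let $\mu$ be a probability measure on the vertices of a partial cube $\cS\subseteq 2^U$ of VC-dimension at most $d$. Suppose that $45d$ sets drawn independently from $\mu$ have a common element with probability at least $\alpha$. Then some $e\in U$ satisfies $\mu\{S:e\in S\}\ge\beta$.
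\end{theorem}

\begin{proof}
Let $K=45d$ and let $n_0$ be given by Proposition~\ref{prop:arrays}. By Theorem~\ref{thm:ramsey}(iii), there is $M$ such that every subset of $[M]^K$ of size at least $\alpha M^K/2$ contains an $n_0$-grid. Set $\beta=1/(2KM)$, and suppose that $\mu\{S:e\in S\}<\beta$ for all $e\in U$.

Fix a linear order on $U$. Draw sets $S_{j,a}$, for $j\in[K]$ and $a\in[M]$, independently from $\mu$. For $x\in[M]^K$, let $e_x$ be the first element of $\bigcap_j S_{j,x_j}$, if this intersection is nonempty. Call $x$ \emph{good} if $e_x$ exists and belongs to no set $S_{j,a}$ with $a\ne x_j$.

The element $e_x$ is determined by the $K$ sets $S_{j,x_j}$, and the other sets are independent of these. Hence $x$ is good with probability at least $\alpha(1-KM\beta)=\alpha/2$. For some outcome there are at least $\alpha M^K/2$ good points, and they contain an $n_0$-grid. On this grid, $e_x\in S_{j,a}$ if and only if $x_j=a$. So we have a $K$-array of side $n_0$, contrary to Proposition~\ref{prop:arrays}.
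\end{proof}

Taking $\mu$ uniform on a subfamily of $\cS$ gives the usual form of the statement. In other words, $\cS$ has \emph{fractional Helly number} at most $45d$, with constants that depend only on $d$. The method of Alon and Kleitman \cite{AlKl} now gives a $(p,q)$-theorem.

\begin{corollary}\label{cor:pq}
For all $d\ge 1$ and $p\ge 45d$ there is $h=h(d,p)$ with the following property. Let $\mathcal A$ be a family of nonempty sets, all of which are vertices of one partial cube of VC-dimension at most $d$. If among any $p$ members of $\mathcal A$ some $45d$ have a common element, then some set of at most $h$ elements meets every member of $\mathcal A$.
\end{corollary}

\begin{proof}
Let $K=45d$ and let $\mu$ be a probability measure on $\mathcal A$. Among $pK$ sets drawn from $\mu$, either $K$ are equal or $p$ are distinct. In both cases, some $K$ of them have a common element. So Theorem~\ref{thm:helly} applies to every such $\mu$ with $\alpha=\binom{pK}{K}^{-1}$. By the minimax theorem, there is a probability measure on the ground set that gives every member of $\mathcal A$ mass at least $\beta(d,\alpha)$. The $\varepsilon$-net theorem \cite{HaWe} then gives a set that meets all members of $\mathcal A$ and whose size is bounded in terms of $d$ and $\beta$.
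\end{proof}

The exponential size of the compression scheme of \cite{MoYe} comes from replacing a random vertex by a majority vote. For partial cubes, linearly many voters suffice when the error is small enough in terms of $d$.

\begin{corollary}\label{cor:majority}
For every $d\ge 1$ there is $\beta>0$ with the following property. Let $\mu$ be a probability measure on a partial cube $\cS\subseteq 2^U$ of VC-dimension at most $d$, and let $L\subseteq X\subseteq U$. Suppose that $\mu\{S:S(e)\ne L(e)\}<\beta$ for every $e\in X$. Then, with probability at least $3/4$, the majority vote of $90d-1$ vertices drawn independently from $\mu$ agrees with $L$ on all of $X$.
\end{corollary}

\begin{proof}
Let $K=45d$ and $\beta=\beta(d,4^{-K})$. By Lemma~\ref{lem:trace}, the error sets $(S\cap X)\triangle L$, for $S\in\cS$, form a member of $\cF(Q_{d+1})$. By Theorem~\ref{thm:helly}, $K$ independent error sets have a common element with probability less than $4^{-K}$. If the majority of $2K-1$ vertices is wrong somewhere on $X$, then $K$ of their error sets have a common element. This has probability at most $\binom{2K-1}{K}4^{-K}\le 1/4$.
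\end{proof}

\section{Lower bounds}

One classical family shows both that our bounds have the right order and that the geodesics are needed. For $N>2k\ge 2$, let $U$ consist of all subsets of $[N]$ of size at most $k$. Let $\cS_{N,k}=\{S_1,\ldots,S_N\}$, where $S_i=\{A\in U:i\in A\}$.

\begin{proposition}\label{prop:sharp}
The family $\cS_{N,k}$ has VC-dimension at most $1+\log_2k$ and is contained in a maximum partial cube of VC-dimension at most $2k$. Moreover:
\begin{itemize}
\item[(i)] any $2k+1$ distinct members, in any order, have crossing number $2k$;
\item[(ii)] every ample family containing $k$ of its members has VC-dimension at least $(k-1)/2$;
\item[(iii)] any $k$ members have a common element, but no element lies in more than $k$ members.
\end{itemize}
\end{proposition}

\begin{proof}
Assertion (iii) holds by definition. Each element of a shattered set of size $t\ge1$ lies in at least $2^{t-1}$ members, so $t\le 1+\log_2k$. By (iii), every sequence of distinct members has crossing number at most $2k$. Lemma~\ref{lem:moment} then gives the maximum partial cube. For (i), take the element formed by the indices of the terms in even positions. For (ii), any $k$ members witness dual VC-dimension at least $k$, while an ample family of VC-dimension $s$ has dual VC-dimension at most $2s+1$ by \cite[Theorem~B]{CCHMY}.
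\end{proof}

As $N$ grows, (iii) rules out a fractional Helly theorem for $k$-tuples and a $(p,q)$-theorem with $q=k$. Taking $k=\lfloor d/2\rfloor$, we see that the bounds $90d$ and $45d$ in Theorems~\ref{thm:sequences} and~\ref{thm:helly} and in Corollary~\ref{cor:pq} cannot be replaced by $o(d)$, even for maximum partial cubes. Taking $k=2^d-1$, we see that for arbitrary families of VC-dimension at most $d$ they would have to be $\Omega(2^d)$.

\section{Final remarks}\label{sec:final}

We have shown that partial cubes of VC-dimension $d$ share several Ramsey and Helly properties with hyperplane arrangements in $\RR^{O(d)}$, and that arbitrary families of VC-dimension $d$ do not. The proof needs no description of cells, and so it applies to every $d$. We made no effort to optimize the constants. For ample families, \cite{CCHMY} and the argument of Claim~\ref{claim:alternation} give crossing number at most $4d+2$ in Theorem~\ref{thm:sequences}. We do not know whether general partial cubes need more than ample ones.

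The main limitation is the size of the array. Lemma~\ref{lem:limit} makes the traces homogeneous only after passing to a very small part of a large array. For this reason $N(d,n)$ is very large and the constants $\beta$ are very small, and Corollary~\ref{cor:majority} does not yield a compression scheme of linear size. On the other hand, a family has a $K$-array of side $2$ exactly when its dual VC-dimension is at least $K$. So the following question asks whether Proposition~\ref{prop:arrays} holds with $n_0=2$, possibly with a larger constant in place of $45$.

\begin{question}
Is the dual VC-dimension of every partial cube of VC-dimension $d$ at most $O(d)$?
\end{question}

We do not know a polynomial bound either. An intermediate step would be to show that any $N$ vertices of such a partial cube divide the ground set into at most $C(d)N^{O(d)}$ regions.

\end{document}
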